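# Unbiased Solvers Can Stop Halfway

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized truncation reduces the average cost of conjugate gradients without introducing bias, but some runs still take all $N$ iterations. We determine how far the *longest* run of an unbiased solver can be shortened. For positive definite systems of dimension $N$, an unbiased solver with bounded variance and at most $k$ matrix-vector products exists if and only if $k\ge\lceil N/2\rceil$. Our estimator is explicit and needs no spectral information. For nonsymmetric systems, all $N$ products are necessary, even with access to the transpose. We also show that saving $d\ge2$ products has a minimax relative variance between $\kappa^{2d-3-o(1)}$ and $O(\kappa^{2d-1})$ as the condition number $\kappa$ grows. The lower bounds cover all adaptive randomized algorithms.

## 1. Introduction

**The problem.** Luo and Schäfer [1] stop the conjugate gradient algorithm (CG) at a random step and reweight it so that its mean is $x^*=A^{-1}b$. They minimize the variance for a given average number of iterations. Their optimal rule runs all $N$ iterations with positive probability [1, Lemma 2.1]. Every unbiased truncation must do so when CG needs $N$ steps, since only the last step moves along the last search direction. We ask whether this is forced by unbiasedness itself. Can a solver be exactly unbiased on every system and yet *never* use $N$ products?

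**Existing methods.** Unbiased estimators based on CG, Lanczos, or Chebyshev expansions [1–5] control the average cost, and cutting them off at a fixed step before convergence restores the bias. The closest result with a fixed cost that we know is the identity $|\det A|^{-1}=\mathbb E\|Au\|^{-N}$ for a uniform unit vector $u$, recorded by Sohl-Dickstein [6]. It estimates neither $A^{-1}$ nor $\log\det A$ without bias. Lower bounds for randomized solvers [7–9] assume an accurate output, so they do not restrict unbiased solvers of large variance. Our question is a matrix-vector analogue of Halmos's question about the smallest sample size that permits unbiased estimation [10].

**Our approach: the Half-Dimension (HD) estimator.** We express every power of $\det A$ as an average over random subspaces of dimension $N/2$, using only the action of $A$ on the subspace. Differentiating gives an estimator of $A^{-1}$.

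Conversely, we show that the mean of any algorithm with fewer products solves a determinantal differential equation, which $A^{-1}b$ violates. This equation is a relative of John's range condition for the X-ray transform [11] and of the rank constraint used by Childs, Hung, and Li for quantum queries over finite fields [12]. Our variance lower bound combines the hidden Wishart argument of Braverman et al. [7] with analytic continuation in the degrees of freedom.

**Summary of contributions.** We prove that the smallest possible cap is exactly $\lceil N/2\rceil$ in the setting of CG, and exactly $N$ in the setting of GMRES (Theorems 2.4 and 2.5). We obtain unbiased estimators of the whole inverse and of the log-determinant at the same cost (Theorem 2.3). We determine the exponent of $\kappa$ in the optimal variance to within an additive two (Theorem 3.4). Roughly, each product saved costs a factor $\kappa$ in standard deviation.

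## 2. Our Method

### 2.1. Capped solvers

A *solver with cap $k$* receives $b$, draws a random seed, adaptively requests at most $k$ products $Av$, and returns $\hat x$. Its queries and output are Borel functions of $b$, the seed, and the previous answers. Arithmetic is exact, and only products are counted. In lower bounds we may assume exactly $k$ orthonormal queries: orthogonalize each query against the earlier ones, and spend redundant or unused queries on new directions.

Let $\mathcal A_\kappa$ be the set of symmetric positive definite (SPD) $N\times N$ matrices with condition number at most $\kappa$. As in [1], we measure variance in the energy norm, and define
$$
\mathcal V(N,k,\kappa)=\inf\ \sup_{A\in\mathcal A_\kappa,\ b\ne0}\frac{\mathbb E\|\hat x-x^*\|_A^2}{\|x^*\|_A^2}.
$$
The infimum is over solvers with cap $k$ that are unbiased on $\mathcal A_\kappa$. They may depend on $\kappa$, and $\inf\emptyset=\infty$.

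### 2.2. Zonal polynomials

For a partition $\nu$ with at most $d$ parts, let $Z_\nu=C_\nu/|\nu|!$, where $C_\nu$ is the zonal polynomial in the eigenvalues of a $d\times d$ matrix. Set
$$
(a)_\nu=\prod_{(i,j)\in\nu}\Big(a+j-1-\frac{i-1}2\Big),\qquad
{}_2F_1(a,a';\tfrac d2;X)=\sum_\nu\frac{(a)_\nu(a')_\nu}{(d/2)_\nu}Z_\nu(X).
$$
We use four standard facts. The first three are in [13, Ch. 7], and the last is in [14, Ch. VI] and [15].

* **(Z1)** For $\|X\|<1$ the series converges absolutely and is analytic in $(a,a',X)$, and $\sum_\nu(a)_\nu Z_\nu(X)=\det(I-X)^{-a}$. For $0\preceq T\prec I$,
$${}_2F_1(a,a';\tfrac d2;-T)=\det(I+T)^{-a}\,{}_2F_1\big(a,\tfrac d2-a';\tfrac d2;T(I+T)^{-1}\big).$$
* **(Z2)** For Haar distributed $O\in O(d)$ and complex $X$, $\ \mathbb E e^{\operatorname{tr}XO}=\sum_\nu Z_\nu(XX^T/4)/(d/2)_\nu$.
* **(Z3)** If $M\succ0$ has density proportional to $e^{-\operatorname{tr}M}(\det M)^{a-(d+1)/2}$ with $a>(d-1)/2$, then $\mathbb EZ_\nu(XM)=(a)_\nu Z_\nu(X)$ for symmetric $X$.
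* **(Z4)** Let $h_\nu$ be the product of $(\text{arm}+\tfrac12\text{leg}+1)$ over the cells of $\nu$. The monic polynomial $P_\nu=h_\nu Z_\nu$ has nonnegative coefficients. If $e_\ell$ is an elementary symmetric polynomial, then $e_\ell P_\mu-P_{\mu+1^\ell}$ is a nonnegative combination of the $P_\nu$ (Pieri's rule).

### 2.3. The HD estimator

In this subsection $N=2d$ and $A$ is SPD. Let $U\in\mathbb R^{2d\times d}$ be uniformly distributed among matrices with orthonormal columns. From $d$ products we obtain
$$
Y=AU,\qquad B=U^TY,\qquad Y^+=(Y^TY)^{-1}Y^T,\qquad \Pi=YY^+,
$$
$$
S=U^T(I-\Pi)U=I-B(Y^TY)^{-1}B.
$$
The eigenvalues of $S$ are the squared sines of the principal angles between the ranges of $U$ and $AU$. Scaling $A$ does not change $S$. If $I\preceq A\preceq\kappa I$, then $Y^TY\preceq\kappa B\preceq\kappa B^2$. Hence, on $\mathcal A_\kappa$,
$$
0\preceq S\preceq(1-1/\kappa)I. \tag{2.1}
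$$

**Lemma 2.1.** *For every SPD matrix $A$ of dimension $2d$ and every $s\in\mathbb C$,*
$$
(\det A)^{-s}=\mathbb E\Big[\det(Y^TY)^{-s}\,{}_2F_1\big(s,d-s;\tfrac d2;S\big)\Big]. \tag{2.2}
$$

*Proof.* By (Z1), (2.1), and compactness of the range of $U$, both sides are entire in $s$ and real analytic in $A$. We may therefore assume that $s>d$ is real and that $A$ has condition number below $2$. Below, $c$ denotes positive constants depending only on $s$ and $d$.

For $\varepsilon>0$ and $G=[V\ W]$ with $V,W\in\mathbb R^{2d\times d}$, define the finite measure $dm=e^{-\varepsilon\|G\|_F^2}|\det G|^{2s-2d}dG$. The substitution $G\mapsto(A+\varepsilon I)^{-1/2}G$ gives
$$
\det(A+\varepsilon I)^{-s}=c\int e^{-\operatorname{tr}G^TAG}\,dm .
$$
Put $K=V+iW$. Since $A$ is symmetric and $2V=\bar K+K$,
$$
2\operatorname{tr}K^TAV=\operatorname{tr}G^TAG+\operatorname{tr}K^TAK .
$$
The map $K\mapsto e^{i\theta}K$ multiplies $G$ on the right by a rotation. It preserves $m$ and the first term on the right, and multiplies the second by $e^{2i\theta}$. For every $z$, the mean of $\exp(-e^{2i\theta}z)$ over $\theta$ is $1$. Thus
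$$
\det(A+\varepsilon I)^{-s}=c\int e^{-2\operatorname{tr}(V+iW)^TAV}\,dm. \tag{2.3}
$$
This integrand has modulus at most $1$ and involves $A$ only through the $d$ products $AV$.

Write $V=UR$ and $W=UW_1+U_\perp W_2$, where $[U\ U_\perp]$ is orthogonal and $R,W_1,W_2$ are $d\times d$. Then $|\det G|=|\det R\det W_2|$, and $dV=c|\det R|^d\,dR\,dU$ by the Blaschke–Petkantschin formula. The integral over $W_1$ is
$$
\int e^{-\varepsilon\|W_1\|_F^2-2i\operatorname{tr}W_1^TBR}\,dW_1=c\,\varepsilon^{-d^2/2}e^{-\|BR\|_F^2/\varepsilon}.
$$
Substitute $R=\sqrt\varepsilon B^{-1}R_1$ and $W_2=R_2/\sqrt\varepsilon$. The measure $|\det R|^{2s-d}dR$ contributes $\varepsilon^{ds}(\det B)^{-2s}$, and $|\det W_2|^{2s-2d}dW_2$ contributes $\varepsilon^{-ds+d^2/2}$. The powers of $\varepsilon$ cancel. The only remaining dependence on $\varepsilon$ is the factor
$$
\exp\big(-2\varepsilon\operatorname{tr}R_1^TB^{-1}R_1-\varepsilon^2\|B^{-1}R_1\|_F^2\big)\le1.
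$$
With $X=U_\perp^TYB^{-1}$, dominated convergence as $\varepsilon\to0$ yields
$$
(\det A)^{-s}=c\,\mathbb E\big[(\det B)^{-2s}e^{-2i\operatorname{tr}R_2^TXR_1}\big]. \tag{2.4}
$$
Here $U,R_1,R_2$ are independent, and $R_1,R_2$ have densities proportional to $e^{-\|R_1\|_F^2}|\det R_1|^{2s-d}$ and $e^{-\|R_2\|_F^2}|\det R_2|^{2s-2d}$. Taking $A=I$ shows $c=1$.

The matrices $R_1R_1^T$ and $R_2R_2^T$ have the laws in (Z3) with $a=s$ and $a=s-d/2$. Also
$$
I+X^TX=B^{-1}Y^TYB^{-1}=(I-S)^{-1}, \tag{2.5}
$$
so $\|X\|<1$ by (2.1). The law of $R_1$ is invariant under $R_1\mapsto R_1O$. Applying (Z2) and then (Z3) twice gives
$$
\mathbb E_{R_1,R_2}e^{-2i\operatorname{tr}R_2^TXR_1}
=\sum_\nu\frac{\mathbb EZ_\nu(-R_2^TXR_1R_1^TX^TR_2)}{(d/2)_\nu}
={}_2F_1\big(s,s-\tfrac d2;\tfrac d2;-X^TX\big).
$$
Termwise integration is valid because, with the minus sign removed, the terms are nonnegative and the series converges. Inserting this into (2.4) and using (Z1) and (2.5) gives (2.2). ∎

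Differentiating (2.2) at $s=0$, and then in $A$, leads to the following estimator.

**Definition 2.2.** *Let $(0)'_\nu=\frac{d}{ds}(s)_\nu\big|_{s=0}$ and*
$$
g(S)=\sum_{\nu\ne\emptyset}(0)'_\nu\,\frac{(d)_\nu}{(d/2)_\nu}\,Z_\nu(S).
$$
*The HD estimator is $\hat x=Mb$, where*
$$
M=2\,UY^+\big[I+U\,\nabla g(S)\,U^T(I-\Pi)\big].
$$

The vector $UY^+b$ minimizes the residual over the range of $U$, and $(I-\Pi)b$ is its residual. Thus the HD estimator corrects the right-hand side using this residual and the principal angles, and then returns twice the minimal residual solution.

**Theorem 2.3.** *For every SPD matrix $A$ of dimension $2d$,*
$$
\mathbb E\big[\log\det(Y^TY)-g(S)\big]=\log\det A,\qquad \mathbb EM=A^{-1}.
$$
*For each $\kappa$, the ratio $\|Mb\|_A/\|x^*\|_A$ is bounded uniformly in $U$, $b\neq0$, and $A\in\mathcal A_\kappa$.*

*Proof.* The integrand in (2.2) is smooth and $U$ ranges over a compact set, so we may differentiate under the expectation. Since $(0)_\nu=0$ for $\nu\ne\emptyset$, the derivative at $s=0$ is the first identity.

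Now differentiate that identity in a symmetric direction $H$. We have $\dot Y=HU$ and $\dot S=-U^T\dot\Pi U$, where $\dot\Pi$ is the sum of $(I-\Pi)HUY^+$ and its transpose. The derivative of the integrand is therefore
$$
2\operatorname{tr}(Y^+HU)+2\operatorname{tr}\big(\nabla g(S)U^T(I-\Pi)HUY^+U\big)=\operatorname{tr}(MH).
$$
So the symmetric part of $\mathbb EM$ is $A^{-1}$. If an orthogonal matrix $O$ commutes with $A$, then $U\mapsto OU$ sends $M$ to $OMO^T$. Hence $\mathbb EM$ commutes with all sign changes in an eigenbasis of $A$. It is thus diagonal in that basis, and in particular symmetric.

The last claim follows from scale invariance and the continuity of $M$ on the compact set of pairs $(A,U)$ with $I\preceq A\preceq\kappa I$. ∎

For example, when $N=2$ we have $g(\sin^2\theta)=2\theta\tan\theta$. A single product then gives
$$
\log\det A=2\,\mathbb E\big[\log\|Au\|-\theta\tan\theta\big],\qquad\theta=\angle(u,Au).
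$$
For odd $N$ we can apply the theorem to $A\oplus1$. In every dimension, therefore, $\lceil N/2\rceil$ nonadaptive products give an unbiased estimate of the Gaussian process loss $\frac12y^TA^{-1}y+\frac12\log\det A$ considered in [1].

### 2.4. With fewer products or without symmetry

We next show that half the dimension is necessary, even if $A$ is known to lie in an arbitrarily small ball.

**Theorem 2.4.** *Fix $b\ne0$. Let $\Omega$ be a nonempty set of invertible $N\times N$ matrices, and consider either setting:*

1. *$\Omega$ is open in the symmetric matrices, and $k<N/2$.*
2. *$\Omega$ is open in $\mathbb R^{N\times N}$, each product may be with $A$ or $A^T$, and $k<N$.*

*Then no solver with cap $k$ for which $A\mapsto\mathbb E\|\hat x\|$ is locally integrable satisfies $\mathbb E\hat x=A^{-1}b$ on $\Omega$. The same holds for estimators of $\log|\det A|$.*

*Proof.* In the first setting, let $\mathcal D=\det\big(\tfrac{1+\delta_{ij}}2\,\partial/\partial A_{ij}\big)$. It satisfies $\mathcal De^{\operatorname{tr}\Xi A}=(\det\Xi)e^{\operatorname{tr}\Xi A}$ for symmetric $\Xi$, so it has the same form in every orthonormal basis. Let $\phi(A)$ be a scalar output of the algorithm for a fixed seed, and let $\psi\in C_c^\infty(\Omega)$. For almost every seed, $\phi$ is integrable on the support of $\psi$. We claim that
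$$
\int\phi\,\mathcal D\psi\,dA=0. \tag{2.6}
$$

Write $A$ in an orthonormal basis that starts with the first query, and let $y_1$ be its first column. Change the remaining basis vectors so that they start with the second query, and let $y_2$ be the first column of the trailing block. After $k$ such steps we have $y=(y_1,\dots,y_k)$ and an unobserved trailing block $H$ of size $N-k$. Each step conjugates the current trailing block by an orthogonal matrix that depends only on earlier $y_j$. By Fubini's theorem, $A\mapsto(y,H)$ preserves Lebesgue measure. The final basis and the output $\phi$ depend only on $y$.

Fix $y$ and expand $\mathcal D$ in the final basis. Since $N-k>k$, every permutation maps some index above $k$ to an index above $k$. Every term of $\mathcal D\psi$ is thus a derivative of a compactly supported function with respect to an entry of $H$. Its integral over $H$ vanishes, which proves (2.6). Averaging over the seed shows that the mean output $f$ satisfies $\mathcal Df=0$ as a distribution.

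Cayley's identity for symmetric matrices [16] states that
$$
\mathcal D|\det A|^s=s\big(s+\tfrac12\big)\cdots\big(s+\tfrac{N-1}2\big)\frac{|\det A|^s}{\det A}.
$$
Differentiate it at $s=0$, and then in the direction $bb^T$. For some $c_N>0$ this gives
$$
\mathcal D\log|\det A|=\frac{c_N}{\det A},\qquad\mathcal D\,(b^TA^{-1}b)=-c_N\frac{b^TA^{-1}b}{\det A}.
$$
Neither right-hand side vanishes on an open set, so neither function is a mean output.

In the second setting, take $\mathcal D=\det(\partial/\partial A_{ij})$ and change the row and column bases separately, which alters $\mathcal D$ at most by a sign. After $k_1$ products with $A$ and $k_2$ with $A^T$, the unobserved block has size $(N-k_2)\times(N-k_1)$. Every permutation meets it because $k_1+k_2<N$. Cayley's identity holds with the factor $s(s+1)\cdots(s+N-1)$ [16], and the argument is otherwise unchanged. ∎

Since $N$ products reveal the matrix, the second statement is sharp.

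### 2.5. Generalized HD estimator

To obtain every cap between $\lceil N/2\rceil$ and $N-1$, we replace the last $2d$ iterations of CG by $d$ products.

> **Algorithm 2.1. HD-CG$(d)$, for $1\le d\le N/2$**
>
> 1. Run $m=N-2d$ CG iterations from $x_0=0$, obtaining $x_m$, the residual $r_m$, and the products $Ap_0,\dots,Ap_{m-1}$ with the search directions. If a residual vanishes, return the exact solution.
> 2. Let $L\in\mathbb R^{N\times2d}$ be an orthonormal basis of the orthogonal complement of $Ap_0,\dots,Ap_{m-1}$.
> 3. Compute the HD estimate $\hat z$ for the system $(L^TAL)z=L^Tr_m$.
> 4. Return $\hat x=x_m+L\hat z$.

**Theorem 2.5.** *HD-CG$(d)$ has cap $N-d$ and is unbiased on every SPD system. For every $\kappa>1$,*
$$
\mathcal V(N,k,\kappa)<\infty\quad\Longleftrightarrow\quad k\ge\lceil N/2\rceil .
$$

*Proof.* A product with $L^TAL$ costs one product with $A$, so the cap is $m+d=N-d$. The error $x^*-x_m$ is $A$-orthogonal to $p_0,\dots,p_{m-1}$. It therefore equals $Lz$, where $z$ solves the system in line 3. That system is SPD with condition number at most that of $A$, and $L$ is an isometry between the two energy norms. Since $\|x^*-x_m\|_A\le\|x^*\|_A$, Theorem 2.3 gives unbiasedness and bounded relative variance on $\mathcal A_\kappa$. The choice $d=\lfloor N/2\rfloor$ proves sufficiency, the case $N=1$ being trivial.

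Conversely, bounded relative variance makes $\mathbb E\|\hat x\|$ locally bounded on the nonempty interior of $\mathcal A_\kappa$. Theorem 2.4 then gives $k\ge N/2$. ∎

The cap can be combined with randomized truncation. Treat $L\hat z$ as iteration $m$, and use any positive, nonincreasing survival probabilities computed from the first $m$ iterations. The reweighted sum is still unbiased and never uses more than $N-d$ products.

## 3. Cap-Variance Trade-off

### 3.1. Variance of HD-CG

**Lemma 3.1.** *There is a constant $C_d$, depending only on $d$, such that on $\mathcal A_\kappa$ HD-CG$(d)$ satisfies*
$$
\mathbb E\|\hat x-x^*\|_A^2\le C_d\,\kappa^{\max(2d-1,\,3)}\,\|x_m-x^*\|_A^2 .
$$

*Proof.* By the proof of Theorem 2.5, it suffices to bound $\mathbb E\|A^{1/2}MA^{1/2}\|^2$ when $N=2d$ and $I\preceq A\preceq\kappa I$. Constants $C$ depend only on $d$. We have
$$
A^{1/2}UY^+=A^{-1/2}\Pi,\qquad Y^+U=B^{-1}(I-S),\qquad \|A^{1/2}UB^{-1}\|^2=\|B^{-1}\|\le1.
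$$
Therefore
$$
\|A^{1/2}MA^{1/2}\|\le2\sqrt\kappa\,\big(1+\|(I-S)\nabla g(S)\|\big). \tag{3.1}
$$

Let $\sigma_1,\dots,\sigma_d$ be the eigenvalues of $S$, and set $D=\prod_i(1-\sigma_i)^{-1}$ and $p=\max(d-2,0)$. Write a partition with $\ell$ parts as $\nu=\mu+1^\ell$. Separating its first column gives
$$
(0)'_\nu=(-\tfrac12)^{\ell-1}(\ell-1)!\,(1)_\mu,\qquad h_\nu\ge h_\mu\prod_{i\le\ell}\nu_i.
$$
The factor $(1)_\mu$ is positive if $\mu$ has at most two parts, and zero otherwise. So only partitions with $\nu_3\le1$ contribute to $g$. Estimating each row as a ratio of gamma functions gives $(d)_\nu/(d/2)_\nu\le C\prod_{i\le\ell}\nu_i^{d/2}$. For the contributing partitions, $\prod_{i\le\ell}\nu_i^{d/2-1}\le(1+|\mu|)^p$.

By (Z4) and (Z1), the Taylor coefficients of $g$ in $\sigma$ are therefore bounded in absolute value by those of
$$
C\sum_{\ell=0}^d e_\ell\sum_\mu(1+|\mu|)^p(1)_\mu Z_\mu
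=C\prod_i(1+\sigma_i)\cdot\Big(1+\sum_i\sigma_i\partial_i\Big)^pD .
$$
This is a finite sum of polynomials times $D\prod_i(1-\sigma_i)^{-m_i}$, with $m_i\ge0$ and $\sum_im_i\le p$. The operator $(1-\sigma_i)\partial_i$ preserves that form. With (2.1) we obtain
$$
\|(I-S)\nabla g(S)\|=\max_i\,(1-\sigma_i)|\partial_ig|\le C\kappa^pD. \tag{3.2}
$$

It remains to bound $\mathbb ED^2$, where $D=\det(Y^TY)/(\det B)^2$. By rotation invariance, take $A$ diagonal with $\lambda_1\ge\dots\ge\lambda_{2d}$. For a set $I$ of $d$ indices, let $u_I$ be the corresponding minor of $U$ and $\lambda_I=\prod_{i\in I}\lambda_i$. Put $\Lambda=\lambda_1\cdots\lambda_d$. The Cauchy–Binet formula gives
$$
\det(Y^TY)=\sum_I\lambda_I^2u_I^2\le\Lambda\det B,
$$
$$
\frac{\det B}\Lambda\ge\sum_I\kappa^{-|I\setminus\{1,\dots,d\}|}u_I^2=\det\big(J+\kappa^{-1}(I_d-J)\big),
$$
where $J$ is the Gram matrix of the top $d\times d$ block of $U$. Hence $D\le\prod_j\max(z_j,1/\kappa)^{-1}$, where $z_1<\dots<z_d$ are the eigenvalues of $J$.

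These eigenvalues have density proportional to $\prod_j(z_j(1-z_j))^{-1/2}\prod_{i<j}(z_j-z_i)$ [13, §3.3]. Using $z_j-z_i\le z_j$,
$$
\mathbb ED^2\le C\prod_{j=1}^d\int_0^1\frac{z^{j-3/2}(1-z)^{-1/2}}{\max(z,1/\kappa)^2}\,dz\le C\kappa^2,
$$
because the first integral is $O(\kappa^{3/2})$, the second is $O(\kappa^{1/2})$, and the others are bounded. Together with (3.1) and (3.2), this gives the bound $C\kappa^{2p+3}$. ∎

For fixed $d$ and $\kappa$, the CG error $\|x_m-x^*\|_A$ decays exponentially in $N$, so the cap is then almost free. We now fix $N$ and let $\kappa$ grow.

### 3.2. Variance of any capped solver

Fix $2\le d\le N/2$ and $k=N-d$. Constants may depend on $N$, but not on the solver or on $\kappa$. Let $\kappa\geq2$ and $\varepsilon=1/(\kappa-1)$. For $\operatorname{Re}a>-1$ and $t>0$, define
$$
F(a,t)=\int_{\mathbb R_+^N}\frac t{t+y_1}\Big(1-\sum_iy_i\Big)_+^N\prod_iy_i^a\prod_{i<j}|y_i-y_j|\,dy .
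$$
With $n=2a+N+1$, also set
$$
w(a)=\Gamma\Big(N+\frac{d(n-k)}2\Big)\Big/\prod_{j=k+1}^N\Gamma\Big(\frac{n-j+1}2\Big).
$$
We first show that a capped solver continues $wF$ beyond the half-plane in which the integral converges.

**Lemma 3.2.** *Suppose that a solver with cap $k$ is unbiased on $\mathcal A_\kappa$ with relative variance at most $v$. For every $t\ge\varepsilon$, the function $w(a)F(a,t)$ extends analytically to $\operatorname{Re}a>-d/2-3/4$. On each closed vertical strip of finite width in this half-plane, it is bounded by $C\sqrt{1+v}$, with $C$ depending only on $N$ and the strip.*

*Proof.* Let $W$ be a standard $N\times N$ Wishart matrix with $n$ degrees of freedom, where either $n>N-1$ is real or $n=k$. Let $\zeta_0\sim\chi^2_{2N}$ be independent, and put $\tau=\operatorname{tr}W+\zeta_0$. Run the solver on $A=W+tI$ with a fixed unit vector $b$, and define
$$
\Phi=t\,b^T\hat x\;e^{\tau/2}\,\mathbf 1_{\{\tau\le1\}} .
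$$
If $\tau\le1$, then $A\in\mathcal A_\kappa$. Since $|b^T\hat x|\le\|x^*\|_A\|\hat x\|_A$ and $\|x^*\|_A^2\le1/t$, we have $\mathbb E_n\Phi^2\le e(1+v)$.

Let $n>N-1$. Averaging over the seed replaces $b^T\hat x$ by $b^TA^{-1}b$, and rotation invariance replaces this by $\operatorname{tr}(A^{-1})/N$. Averaging $e^{\tau/2}\mathbf 1_{\{\tau\le1\}}$ over $\zeta_0$ gives a constant times $e^{\operatorname{tr}W/2}(1-\operatorname{tr}W)_+^N$. The Wishart eigenvalue density [13, §3.2] now yields
$$
\mathbb E_n\Phi=\frac{c\,2^{-nN/2}}{\prod_{j=1}^N\Gamma(\frac{n-j+1}2)}\,F(a,t). \tag{3.3}
$$

We compute the same expectation a second way, following [7]. One step of the Bartlett decomposition writes a Wishart matrix with $n$ degrees of freedom as $\ell\ell^T+(0\oplus W')$, with $\ell=(\sqrt\xi,\gamma)$. Here $\xi\sim\chi^2_n$, $\gamma$ is standard Gaussian, $W'$ is Wishart with $n-1$ degrees of freedom, and the three are independent.

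Apply this $k$ times, each time first rotating the remaining block so that its first basis vector is the next query. The rotation depends only on the past, so it preserves the conditional law of that block. Each answer is determined by the vectors $\ell$ extracted so far. The trace of the final block is $\chi^2_{d(n-k)}$; add it to $\zeta_0$ and call the sum $\zeta$.

It follows that $\Phi$ is a function, not depending on $n$, of the seed, the Gaussian vectors $\gamma_1,\dots,\gamma_k$, and the variables
$$
\xi_j\sim\chi^2_{n-j+1}\quad(1\le j\le k),\qquad\zeta\sim\chi^2_{2N+d(n-k)},
$$
all of which are independent. This description also holds for $n=k$, when the final block is zero. With $R=\zeta^d\xi_1\cdots\xi_k$, the ratio of the chi-squared densities gives
$$
\mathbb E_n\Phi=\frac{c'\,2^{-nN/2}}{\Gamma\big(N+\frac{d(n-k)}2\big)\prod_{j=1}^k\Gamma(\frac{n-j+1}2)}\;\mathbb E_k\big[\Phi R^{(n-k)/2}\big].
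$$
Comparing with (3.3), we find $w(a)F(a,t)=c''\,\mathbb E_k[\Phi R^{(n-k)/2}]$ for real $a>-1$.

Finally, $\mathbb E_kR^u<\infty$ for every $u>-1/2$. By Cauchy–Schwarz, the right-hand side is analytic and has the stated bound when $\operatorname{Re}n-k>-1/2$. This is the condition $\operatorname{Re}a>-d/2-3/4$. ∎

Next we isolate the contribution to $F$ of two small eigenvalues. Let $\mathsf T$ replace $t$ by $2t$, and set
$$
G_\varepsilon(a)=\Big[(2-\mathsf T)(\mathsf T-2^{a+1})(\mathsf T-2^{a+2})F(a,t)\Big]_{t=\varepsilon}.
$$

**Lemma 3.3.** *Uniformly for $-3/4\le\operatorname{Re}a\le-2/3$ and $0<\varepsilon\le1$,*
$$
G_\varepsilon(a)=\beta(a)\,\varepsilon^{2a+3}+O(\varepsilon^2),
$$
*where $\beta$ is bounded on this strip and positive for real $a$.*

*Proof.* All estimates are uniform on the strip, since $|y^a|=y^{\operatorname{Re}a}$. Write $x=y_1$ and $F(a,t)=\int_0^1\frac t{t+x}x^a\rho(x)\,dx$, where $\rho$ is the integral over $y_2,\dots,y_N$. For $x,y_j\in[0,1]$,
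$$
\prod_{j\ge2}|y_j-x|=\prod_{j\ge2}(y_j-x)+2\sum_{j\ge2}(x-y_j)_+\prod_{i\ge2,\,i\ne j}(y_i-x)+O(x^2).
$$
Indeed, the identity is exact unless at least two $y_j$ lie below $x$, and then every term is $O(x^2)$.

The first term contributes to $\rho$ a function with two bounded derivatives in $x$, since $N\ge4$. By symmetry, the second contributes
$$
2(N-1)\int_0^x(x-y)y^aJ(x,y)\,dy,
$$
where $J$ is the remaining integral over $y_3,\dots,y_N$. The function $J$ is bounded and Lipschitz, and $J(0,0)>0$ for real $a$. As $\operatorname{Re}a+3>2$, we obtain
$$
x^a\rho(x)=c_0x^a+c_1x^{a+1}+c_2x^{2a+2}+O(x^{\operatorname{Re}a+2}),\qquad c_2=\frac{2(N-1)J(0,0)}{(a+1)(a+2)},
$$
with bounded coefficients. The expansion extends trivially to $x>1$, where $\rho=0$.

In an integral $\int_0^\infty\frac t{t+x}f(x)\,dx$, applying $\mathsf T$ amounts to replacing $f(x)$ by $2f(2x)$. The operator $(\mathsf T-2^{a+1})(\mathsf T-2^{a+2})$ therefore removes the first two powers. It leaves a function supported in $[0,1]$ of the form $\tilde cx^{2a+2}+O(x^{\operatorname{Re}a+2})$, where
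$$
\tilde c=c_2\,(2^{2a+3}-2^{a+1})(2^{2a+3}-2^{a+2}).
$$
This coefficient is positive for real $a$. The operator $2-\mathsf T$ changes the kernel to $\varphi(x/t)$, with $\varphi(u)=2/((1+u)(2+u))$.

Now $\varphi(x/\varepsilon)\le2\varepsilon^2/x^2$, and both $\int_0^1x^{\operatorname{Re}a}dx$ and $\int_1^\infty x^{2\operatorname{Re}a}dx$ are bounded. Hence
$$
G_\varepsilon(a)=\tilde c\int_0^\infty\varphi(x/\varepsilon)\,x^{2a+2}\,dx+O(\varepsilon^2).
$$
The claim follows with $\beta(a)=\tilde c\int_0^\infty\varphi(u)u^{2a+2}du$. ∎

**Theorem 3.4.** *Fix $N$ and $2\le d\le N/2$. As $\kappa\to\infty$,*
$$
\kappa^{\,2d-3-o(1)}\ \le\ \mathcal V(N,N-d,\kappa)\ \le\ C_d\,\kappa^{\,2d-1}.
$$

*Proof.* The upper bound is Lemma 3.1. For the lower bound, take a solver as in Lemma 3.2 and fix $a_0\in(-d/2-3/4,\,-3/4)$. Consider
$$
\Psi(a)=e^{a^2}\varepsilon^{-(2a+3)}\,w(a)\,G_\varepsilon(a).
$$
Apply Lemma 3.2 with $t=\varepsilon,2\varepsilon,4\varepsilon,8\varepsilon$. It shows that $\Psi$ extends to a bounded analytic function on the strip $a_0\le\operatorname{Re}a\le-2/3$, and that on the left edge
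$$
|\Psi|\le C\sqrt{1+v}\;\varepsilon^{-(2a_0+3)}.
$$
On the right edge, $w$ grows at most exponentially by Stirling's formula, so $e^{a^2}w(a)$ is bounded. Lemma 3.3 then gives $|\Psi|\le C$ there, uniformly in $\varepsilon$. The same lemma shows that $\Psi(-3/4)$ tends to a positive limit as $\varepsilon\to0$.

By Hadamard's three-lines theorem, the bound on the left edge must stay above a positive constant. Thus
$$
1+v\ge c\,\varepsilon^{4a_0+6}=c\,(\kappa-1)^{-4a_0-6}
$$
for all large $\kappa$. As $a_0$ decreases to $-d/2-3/4$, the exponent $-4a_0-6$ increases to $2d-3>0$. ∎

## 4. Conclusions

Unbiasedness does not force a solver to risk running all $N$ iterations. For positive definite systems, $\lceil N/2\rceil$ products suffice on every run, and no smaller cap is possible. Without symmetry, not even one product can be saved. For fixed $N$ and large $\kappa$, saving $d$ products costs a relative variance of $\kappa^{2d+O(1)}$, and HD-CG attains this rate.

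These results count products in exact arithmetic. They do not address the cost of evaluating the series $g$, and Theorem 3.4 shows that large savings are impractical on badly conditioned systems in the worst case. The exact exponent in $[2d-3,2d-1]$ remains open. So does the question of whether $\lceil N/2\rceil$ products, which Theorem 2.4 shows to be necessary, suffice for all symmetric indefinite systems.

## References

1. Q. Luo and F. Schäfer, *Optimal Krylov on average*, arXiv:2504.03914, 2025.
2. M. Filippone and R. Engler, *Enabling scalable stochastic gradient-based inference for Gaussian processes by employing the Unbiased LInear System SolvEr (ULISSE)*, ICML, 2015.
3. A. Potapczynski, L. Wu, D. Biderman, G. Pleiss, and J. P. Cunningham, *Bias-free scalable Gaussian processes via randomized truncations*, ICML, 2021.
4. I. Han, H. Avron, and J. Shin, *Stochastic Chebyshev gradient descent for spectral optimization*, NeurIPS, 2018.
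5. T. Xu, D. Cai, H. Huang, E. Chow, and Y. Xi, *Preconditioned truncated single-sample estimators for scalable stochastic optimization*, arXiv:2510.24587, 2025.
6. J. Sohl-Dickstein, *Two equalities expressing the determinant of a matrix in terms of expectations over matrix-vector products*, arXiv:2005.06553, 2020.
7. M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth, *The gradient complexity of linear regression*, COLT, 2020.
8. M. Dereziński, E. N. Epperly, and R. A. Meyer, *The matrix-vector complexity of $Ax=b$*, arXiv:2602.04842, 2026.
9. O. Shamir, *A simple complexity lower bound for solving $Ax=b$*, arXiv:2609.10874, 2026.
10. P. R. Halmos, *The theory of unbiased estimation*, Ann. Math. Statist. 17, 1946.
11. F. John, *The ultrahyperbolic differential equation with four independent variables*, Duke Math. J. 4, 1938.
12. A. M. Childs, S.-H. Hung, and T. Li, *Quantum query complexity with matrix-vector products*, arXiv:2102.11349, 2021.
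13. R. J. Muirhead, *Aspects of Multivariate Statistical Theory*, Wiley, 1982.
14. I. G. Macdonald, *Symmetric Functions and Hall Polynomials*, 2nd ed., Oxford University Press, 1995.
15. F. Knop and S. Sahi, *A recursion and a combinatorial formula for Jack polynomials*, Invent. Math. 128, 1997.
16. S. Caracciolo, A. D. Sokal, and A. Sportiello, *Algebraic/combinatorial proofs of Cayley-type identities for derivatives of determinants and pfaffians*, Adv. Appl. Math. 50, 2013.
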